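# Discrimination of non-identical channels by adaptive ordering and its application to quantum product states

Claude

*Autonomous unpublished manuscript*

**Abstract.** For repeated uses of one channel, adaptive inputs are known not to improve the error exponents of binary discrimination. We ask what happens when $n$ different memoryless channels are each used once, so that the order of use can also be chosen. Assuming only that the single-use Chernoff exponents are uniformly bounded, we determine the logarithm of the optimal error probability up to $O(n^{3/4})$. For a prescribed order it is given by iterated concave envelopes. For an adaptively chosen order the envelopes of the individual channels add. With three types of channels, non-adaptive methods, the best predetermined order and adaptive ordering can have three different Chernoff exponents. With $K$ types, $K$ rounds of adaptation suffice and can be necessary. The worst-case relative loss in the Chernoff exponent from using only $k$ rounds is of order $1/k$. The results are applied to quantum product states whose factors are each measured once.

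**Keywords:** Simple hypothesis testing, Channel, Adaptive method, Order of use, Concave envelope, Chernoff bound, Hoeffding bound, One-way LOCC

## I. Introduction

The optimal error exponents for testing one distribution against another go back to Chernoff [2], Hoeffding [3] and Blahut [4]. When the hypotheses are two channels, the tester also chooses the inputs. A method is *non-adaptive* if all inputs are fixed beforehand, and *adaptive* if each input may depend on earlier outputs.

Hayashi [1] proved, under regularity conditions, that for $n$ uses of one channel the two kinds of methods have the same Stein, Chernoff, Hoeffding and Han–Kobayashi bounds. Related statements hold for two codewords with feedback [5], in controlled sensing [6], and for classical-quantum channels [7]. Adaptivity is known to help with more than two hypotheses [6], with composite hypotheses [8], and with fully quantum channels [7]. Two-stage schemes have also been studied in decentralized detection [9].

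In the present paper the two hypotheses remain simple and classical, but the $n$ uses need not be identical. The tester has $n$ channels and uses each of them once. This creates a freedom that has no counterpart in [1]: the tester can decide which channel to use next.

To the $i$-th pair of channels we attach the function
$$c_i(s)=\sup_x\Big(-\log\sum_y W^i_x(y)^{1-s}\,\overline W^i_x(y)^s\Big),$$
and we write $\operatorname{cav}$ for the concave envelope on $[0,1]$. Suppose that the $c_i$ are uniformly bounded. Our main result is that minus the logarithm of the optimal error probability equals, up to $O(n^{3/4})$, the maximum over $s$ of
$$
\begin{array}{ll}
c_1+c_2+\dots+c_n & \text{(non-adaptive inputs)},\\[2pt]
\operatorname{cav}\big(c_1+\operatorname{cav}(c_2+\dots+\operatorname{cav}c_n)\big) & \text{(adaptive inputs, order }1,\dots,n),\\[2pt]
\operatorname{cav}c_1+\operatorname{cav}c_2+\dots+\operatorname{cav}c_n & \text{(adaptive inputs and adaptive order)}.
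\end{array}\tag{1}
$$
The first line is classical [10]. We know of no earlier formula for the other two.

For identical channels the three maxima coincide, which recovers the Chernoff bound of [1] without its regularity conditions. In general they differ by amounts proportional to $n$. Thus two channels for which adaptivity is useless separately can profit from it together. The third line shows that adaptive ordering restores additivity. We obtain these formulas from a theorem that allows an arbitrary constraint on the sequence of inputs.

The same question arises in quantum information. For identical copies, [1] shows that one-way communication between single-copy measurements does not improve the exponents. For non-identical factors, Brandsen et al. [11] computed optimal adaptive measurements by dynamic programming and found that the order of the factors matters for finite $n$. Our formulas give the asymptotics of such programs and show that the effect reaches the exponent. Likewise, in experimental design, it can pay to schedule a fixed list of different experiments adaptively, even when there are only two hypotheses.

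Section II reviews the identical case. Section III gives the formulation and the theorems. Section IV contains two examples, and Section V treats quantum states. The proofs are in Sections VI–IX.

## II. Discrimination of two distributions and of two identical channels

Alphabets are standard Borel spaces, channels and methods are measurable, and logarithms are natural. Let $P,\overline P$ have densities $p,\overline p$. Put $\ell=\log(\overline p/p)$ on the set $\{p\overline p>0\}$, to which all integrals involving $\ell$ are restricted. For $0\le s\le1$, define
$$
\phi(s|P\|\overline P)=\log\int e^{s\ell}\,dP,\qquad dP_s=e^{s\ell-\phi(s|P\|\overline P)}\,dP .
$$
The function $-\phi$ is nonnegative and concave. When it is finite,
$$
(1-s)D(P_s\|P)+sD(P_s\|\overline P)=-\phi(s|P\|\overline P)\qquad(0<s<1).\tag{2}
$$

A nonnegative concave function $f$ on $(0,1)$ satisfies
$$
f(t)\ge f(s)\min\Big\{\frac ts,\frac{1-t}{1-s}\Big\}.\tag{3}
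$$
This property is preserved by sums and suprema. It says that $f(s)/s$ is nonincreasing and $f(s)/(1-s)$ is nondecreasing. Hence a bounded function satisfying (3) is continuous and has limits at $0$ and $1$. We always extend such functions to $[0,1]$ by continuity.

The *curve* of a pair of channels $(W,\overline W)$ is
$$
c(s)=\sup_x\big(-\phi(s|W_x\|\overline W_x)\big).
$$
Our only standing assumption is that all curves are bounded by a constant $\kappa$. For one pair with finite alphabets, this means that no input produces two distributions with disjoint supports. A curve need not be concave, because the best input depends on $s$.

For a continuous $f$ on $[0,1]$, let $\hat f=\operatorname{cav}f$ be the infimum of its affine majorants. It is continuous, equals $f$ at $0$ and $1$, and is affine near every point where $\hat f>f$. Also, $\hat f(s)$ is the maximum of $\mathrm Ef(S)$ over random variables $S\in[0,1]$ with mean $s$, and two values of $S$ suffice.

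Write $[f_1,\dots,f_m]=\operatorname{cav}(f_1+\operatorname{cav}(f_2+\dots+\operatorname{cav}f_m))$. Induction on $m$ gives
$$
[f_1,\dots,f_m](s)=\max\ \mathrm E\sum_{t=1}^m f_t(S_t),\tag{4}
$$
where the maximum is over finitely valued martingales in $[0,1]$ with $\mathrm ES_1=s$.

Let $\alpha_n$ and $\beta_n$ be the error probabilities under the null and the alternative hypothesis. The Chernoff and Hoeffding exponents of a class of methods are
$$
C=\lim_{n\to\infty}\frac{-1}n\log\inf(\alpha_n+\beta_n),\qquad
B_e(r)=\sup\Big\{\varliminf_{n\to\infty}\frac{-\log\alpha_n}n\ \Big|\ \varliminf_{n\to\infty}\frac{-\log\beta_n}n\ge r\Big\}.
$$
For a continuous $g$, put
$$
b(r|g)=\sup_{0\le s<1}\frac{g(s)-sr}{1-s}=\inf\{b\mid (1-s)b+sr\ge g(s)\text{ for all }s\}.\tag{5}
$$
For identical channels, [1, Theorem 2 and Corollary 2] give $C=\max c$ and $B_e(r)=b(r|c)$, with or without adaptivity, when $\phi''$ and $D(\overline W_x\|W_x)$ are uniformly bounded. Both quantities depend on $c$ only through $\hat c$. The non-concavity of $c$ is therefore invisible in the identical case.

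## III. Main result: Adaptive order

For a class of methods with $n$ uses, let
$$
R(z)=\inf(\alpha_n+e^z\beta_n),\qquad z\in\mathbb R .
$$
For a continuous $G$ on $[0,1]$, put $G^*(z)=\max_s(G(s)-sz)$. We say that the class *has the curve* $G$ if, for all $z$,
$$
G^*(z)\le-\log R(z)\le G^*(z)+(3\kappa+4)n^{3/4}+|z|n^{-1/4}.\tag{6}
$$

A *design tree* is a rooted tree whose leaves all have depth $n$. A vertex may have infinitely many children. Each edge $e$ leads to a vertex $e^+$ and carries a pair of distributions $(P_e,\overline P_e)$, with $c_e:=-\phi(\cdot|P_e\|\overline P_e)\le\kappa$.

A method starts at the root. At each step it chooses an edge out of the current vertex, possibly at random and using all earlier outputs. It then receives an output with law $P_e$ or $\overline P_e$, according to the hypothesis. At a leaf it decides. Any set of admissible input sequences defines such a tree through its prefixes.

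**Theorem 1.** *Put $G_v=0$ at the leaves of a design tree, and at the other vertices put*
$$
G_v=\operatorname{cav}\ \sup_{e\text{ out of }v}\big(c_e+G_{e^+}\big).\tag{7}
$$
*The methods on the tree have the curve $G_{\rm root}$. If $|\ell|\le L$ on all edges, the error term in (6) can be replaced by $L\sqrt n/2$.*

Now consider $n$ pairs $(W^i,\overline W^i)$ with curves $c_i\le\kappa$. Under the null hypothesis the $i$-th channel is $W^i$ for every $i$, and under the alternative it is $\overline W^i$ for every $i$. Each channel is used once.

Non-adaptive methods correspond to a tree that branches only at the root, so they have the curve $\sum_ic_i$. To describe restrictions on the order, we arrange the channels in a rooted forest and allow a channel to be used only after its parent. The recursion (7) then runs over exponentially many sets of unused channels, but it has a closed solution.

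**Theorem 2.** *Starting from the leaves of the forest, define*
$$
H_i=\operatorname{cav}\Big(c_i+\sum_{j\text{ child of }i}H_j\Big).\tag{8}
$$
*The methods that choose the inputs and the order adaptively, subject to the forest, have the curve $\sum_{i\text{ root}}H_i$. In particular, the prescribed order $1,\dots,n$ gives $[c_1,\dots,c_n]$, and an unrestricted order gives $\sum_i\hat c_i$.*

Next, suppose that the channels come in $K$ *types*. Type $j$ has the curve $c_j$ and occurs $n_j$ times, where $n_j/n\to p_j>0$. Define
$$
g_{\rm na}=\sum_jp_jc_j,\qquad
g_{\rm fix}=\max_\pi\,[\,p_{\pi(1)}c_{\pi(1)},\dots,p_{\pi(K)}c_{\pi(K)}],\qquad
g_{\rm ad}=\sum_jp_j\hat c_j,
$$
where $\pi$ runs over the permutations of the types. Put $r_0=\sum_jp_jc_j(1)$. This number vanishes under the conditions of [1].

**Theorem 3.** *The equations*
$$
C=\max g,\qquad B_e(r)=b(r|g)\quad(r>r_0)\tag{9}
$$
*hold in each of the following cases.*

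1. *Non-adaptive methods, with $g=g_{\rm na}$.*
2. *Adaptive inputs in the best predetermined order, with $g=g_{\rm fix}$.*
3. *Adaptive inputs in an adaptive order, with $g=g_{\rm ad}$.*
4. *Adaptive inputs in a prescribed order whose first $t$ positions contain $p_jt+o(n)$ channels of type $j$, uniformly in $t\le n$, with $g=g_{\rm na}$.*

*For $K\le2$, cases 2 and 3 have the same exponents. For $K=3$, cases 1, 2 and 3 can have three different Chernoff exponents.*

So the best predetermined order keeps equal types together, while an evenly mixed order removes the whole benefit of adaptivity. With adaptive ordering, the single-channel Hoeffding bounds of [1] combine exactly as those of fixed pairs of distributions do.

**Corollary 1.** *In case 3, for $r>r_0$,*
$$
B_e(r)=\min\Big\{\sum_jp_j\,b(r_j|c_j)\ \Big|\ \sum_jp_jr_j=r\Big\}.\tag{10}
$$

A *$k$-round method* works in at most $k$ rounds. In each round it selects a set of unused channels and all their inputs, and only then sees their outputs.

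**Theorem 4.**

1. *If there are $K$ types, the $K$-round methods have the curve $\sum_i\hat c_i$.*
2. *For any number of types, the $k$-round methods achieve*
$$
-\log R(0)\ge\frac{k-1}{k+1}\max_s\sum_i\hat c_i(s).
$$
3. *For every $k$, there are $k+1$ types for which $k$ rounds do not attain the Chernoff exponent $\max g_{\rm ad}$. There are also $2k$ types for which they attain at most $\big(1-\frac1{33k}\big)\max g_{\rm ad}$. Binary inputs and outputs suffice.*

**Remark 1.** The Stein and Han–Kobayashi bounds behave differently. Take finite positive transition matrices and $n_j=n/K$. For $s\le0$, conditioning on one step at a time bounds the function $\phi(s)$ of the whole record by $\sum_i\max_x\phi(s|W^i_x\|\overline W^i_x)$, in any order. The converse parts of [1, Theorems 1 and 3] use nothing else about the method. Their direct parts, applied to the product of the $K$ channels, are non-adaptive. Hence these two bounds are not improved.

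## IV. Simple examples

We use two building blocks,
$$
T_q(s)=\min\Big\{\frac sq,\frac{1-s}{1-q}\Big\},\qquad V(s)=\max\{s,1-s\}.
$$
For $N\ge1$, the binary distributions $P=(1-e^{-N/(1-q)},\,e^{-N/(1-q)})$ and $\overline P=(e^{-N/q},\,1-e^{-N/q})$ satisfy
$$
\big|-\phi(s|P\|\overline P)-NT_q(s)\big|\le\log2 .\tag{11}
$$
The channels $W_0=\overline W_1=(1,0)$ and $\overline W_0=W_1=(e^{-N},1-e^{-N})$ have the curve $NV$ exactly. When two such blocks are combined into one channel with independent outputs, their curves add.

The quantities $\max g_{\rm na}$, $\max g_{\rm fix}$ and $\max g_{\rm ad}$ are positively homogeneous and continuous in the supremum norm of the curves. For large $N$ we may therefore compute with $T_q$ and $V$ themselves.

**Two types.** Take $u=\frac12T_{1/2}$, which has no input, and $V$, in equal proportions. Since $u+V=1$ and $\hat V=1$,
$$
\max(u+V)=1,\qquad\max\,[V,u]=1,\qquad\max\,[u,V]=\tfrac32 .
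$$
Adaptivity is useless in one order and gains one half in the other. The observations without input make one hypothesis more likely. The second channel can then be set to expose the other hypothesis.

No larger ratio is possible. Applying (3) with $t=1/3$ and $t=2/3$ gives
$$
c(s)\le\tfrac32\big((1-s)c(1/3)+s\,c(2/3)\big).
$$
For $s\le1/3$ or $s\ge2/3$ one term suffices, and in between we use $\frac{1-s}s+\frac s{1-s}\ge2$. The right side is affine, so it also bounds $\hat c$. Hence $\max g_{\rm ad}\le\frac32\max g_{\rm na}$.

**Three types.** Take
$$
u_0=\tfrac14T_{1/2},\qquad u_1=V+\tfrac23T_{1/3},\qquad u_2=V+\tfrac23T_{2/3}
$$
in equal proportions. Since $u_0$ is concave, (4) shows that it is best used first. The two orders of $u_1$ and $u_2$ are mirror images. All functions in the table are affine between the listed points, and their values are multiplied by $12$.

| $s$ | $0$ | $1/3$ | $1/2$ | $2/3$ | $1$ |
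|---|---|---|---|---|---|
| $u_0$ | 0 | 2 | 3 | 2 | 0 |
| $u_1$ | 12 | 16 | 12 | 12 | 12 |
| $u_2$ | 12 | 12 | 12 | 16 | 12 |
| $u_0+u_1+u_2$ | 24 | **30** | 27 | **30** | 24 |
| $u_0+[u_1,u_2]$ | 24 | **32** | **32** | 30 | 24 |
| $u_0+\hat u_1+\hat u_2$ | 24 | 32 | **33** | 32 | 24 |

As $N\to\infty$, the three Chernoff exponents are in the ratio $30:32:33$. This proves the last assertion of Theorem 3.

The zero probabilities in this example are inessential. Fix a large $N$, mix each output distribution with weight $\eta$ of the uniform distribution, and call the new curves $c_j^\eta$. Data processing gives $c_j^\eta\le c_j$. Continuity of $\phi$ for each fixed input then gives $c_j^\eta(s)\to c_j(s)$ for $0<s<1$ as $\eta\to0$.

By (4), each of the three maxima is a supremum of finite positive combinations of values of the curves. For the curves $c_j$ the points can be taken in $(0,1)$, by contracting the martingales towards $1/2$. Hence the three maxima converge, and the strict inequalities persist for small $\eta$.

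## V. Application to discrimination of quantum product states

Let $\rho_i,\sigma_i$ be states on finite-dimensional systems. We test $\bigotimes_i\rho_i$ against $\bigotimes_i\sigma_i$ by measuring each factor once. As in [1], the input is a POVM $M$, so that
$$
c_i(s)=\sup_M\Big(-\log\sum_y(\operatorname{Tr}M_y\rho_i)^{1-s}(\operatorname{Tr}M_y\sigma_i)^s\Big).
$$
We have $c_i(1/2)=-\log\|\sqrt{\rho_i}\sqrt{\sigma_i}\|_1$ by [12]. By (3), the standing assumption therefore holds whenever the fidelities are bounded away from zero. No full-rank condition is needed.

The three lines of (1) now describe non-adaptive local measurements, one-way LOCC in a given order, and one-way LOCC in which the outcomes decide who measures next.

**Corollary 2.** *There are three pairs of strictly positive states, in dimensions $2$, $4$ and $4$, with the following property. When the pairs occur in equal proportions, the Chernoff exponents of non-adaptive local measurements, of one-way LOCC in the best predetermined order, and of one-way LOCC in an adaptive order are strictly increasing.*

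*Proof.* Take two pure qubit states with $|\langle\psi|\overline\psi\rangle|^2=e^{-N}$. Then $c(1/2)=N/2$, and (3) gives $c\le NV$. Measuring the projection onto $\psi$ or onto $\overline\psi$ attains this bound, so $c=NV$.

The blocks $T_q$ are realized, as in (11), by diagonal qubit states. For the tensor product of a pure pair and a diagonal pair, nothing is lost by reading the diagonal qubit first. For a given $s$, the best measurement on the other qubit does not depend on the value read. Thus the curves add, and the three-type example of Section IV is realized in dimensions $2,4,4$.

Depolarizing noise can be absorbed into the measurement. The last argument of Section IV therefore applies and makes the states strictly positive. ∎

**Remark 2.** The quantum version of the two-type example can also be deduced from the optimality of adaptive measurements for pure states [13], [11]. For nearly pure qubits, the optimal fixed measurement was found in [14], [15] to split into two, which reflects the non-concavity used here.

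## VI. Proof of the bound for design trees: Theorem 1

Let $R_v(z)$ be the optimal value of $\alpha+e^z\beta$ for methods started at $v$. At a leaf, $R_v(z)=\min\{1,e^z\}$. At the other vertices,
$$
R_v(z)=\inf_{e\text{ out of }v}\int R_{e^+}(z+\ell_e)\,dP_e .\tag{12}
$$
Indeed, suppose that after the output $y$ the method continues with errors $\alpha_y,\beta_y$. Then $y$ contributes $p_e(y)\big(\alpha_y+e^{z+\ell_e(y)}\beta_y\big)$. This contribution can be made zero when $p_e(y)\overline p_e(y)=0$. A measurable method approaching the right side of (12) is obtained by rounding $z+\ell_e(y)$ to a fine grid before choosing the continuation.

**Direct part.** We show by induction from the leaves that $R_v(z)\le e^{sz-G_v(s)}$ for all $s$ and $z$. This is clear at a leaf. At another vertex, (12) gives, for $0<s<1$,
$$
\log R_v(z)\le sz-\sup_e\big(c_e(s)+G_{e^+}(s)\big).
$$
Thus the affine function $s\mapsto sz-\log R_v(z)$ majorizes $\sup_e(c_e+G_{e^+})$. It therefore majorizes the envelope $G_v$. This proves the first inequality in (6).

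**Converse part.** Fix $0<\delta\le1/4$ and $\lambda>0$. For $s\in[0,1]$, write $s'=\delta+(1-2\delta)s$.

We first bound the second moment of $\ell_e$ under the tilted distribution $Q=(P_e)_{s'}$. Since $s'\pm\delta\in[0,1]$,
$$
\mathrm E_Qe^{\pm\delta\ell_e}=e^{\phi(s'\pm\delta)-\phi(s')}\le e^\kappa .
$$
The function $\log^2u$ is concave for $u\ge e$, so Jensen's inequality gives
$$
\delta^2\,\mathrm E_Q\ell_e^2\le\mathrm E_Q\log^2\big(e+e^{\delta|\ell_e|}\big)\le\log^2(e+2e^\kappa)\le(\kappa+2)^2 .
$$
Hence $\mathrm E_Q\ell_e^2\le L^2$ with $L=(\kappa+2)/\delta$. If the log-likelihood ratios are bounded, we may use their bound as $L$ instead.

Define
$$
F_v(z)=\min_{0\le s\le1}\Big\{sz-\frac{G_v(s')}{1-2\delta}+\frac\lambda2\Big(s-\frac12\Big)^2\Big\}.\tag{13}
$$
Fix $z$ and an edge $e$ out of $v$, and let $s$ be the minimizer for $F_{e^+}(z)$. Because $G_{e^+}$ is concave, the expression in braces is $\lambda$-strongly convex. Its value at any $t\in[0,1]$ is thus at least $F_{e^+}(z)+\frac\lambda2(t-s)^2$. Consequently, for every real $w$,
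$$
F_{e^+}(z+w)\ge F_{e^+}(z)+sw+\min_t\Big\{(t-s)w+\frac\lambda2(t-s)^2\Big\}\ge F_{e^+}(z)+sw-\frac{w^2}{2\lambda}.\tag{14}
$$

Take $Q=(P_e)_{s'}$ for this $s$. We have $\mathrm E_Q\ell_e=D(Q\|P_e)-D(Q\|\overline P_e)$. Jensen's inequality and (14) give
$$
\begin{aligned}
\log\int e^{F_{e^+}(z+\ell_e)}dP_e
&\ge\mathrm E_QF_{e^+}(z+\ell_e)-D(Q\|P_e)\\
&\ge F_{e^+}(z)-(1-s)D(Q\|P_e)-sD(Q\|\overline P_e)-\frac{L^2}{2\lambda}\\
&\ge F_{e^+}(z)-\frac{c_e(s')}{1-2\delta}-\frac{L^2}{2\lambda}\\
&\ge F_v(z)-\frac{L^2}{2\lambda}.
\end{aligned}\tag{15}
$$
The third line follows from (2), because $s'\ge(1-2\delta)s$ and $1-s'\ge(1-2\delta)(1-s)$. The last line uses $c_e+G_{e^+}\le G_v$ and the same $s$ in (13).

At a leaf, $F_v(z)\le\min\{0,z\}+\lambda/8=\log R_v(z)+\lambda/8$. Induction with (12) and (15) yields
$$
\log R(z)\ge F_{\rm root}(z)-\frac\lambda8-\frac{nL^2}{2\lambda}.
$$
We choose $\lambda=2L\sqrt n$. Since $|s-s'|\le\delta$ and $0\le G_{\rm root}\le n\kappa$, we obtain
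$$
-\log R(z)\le G_{\rm root}^*(z)+\delta(4n\kappa+|z|)+\frac{L\sqrt n}2 .
$$
The choice $\delta=n^{-1/4}/4$ and $L=(\kappa+2)/\delta$ gives (6). For bounded log-likelihood ratios we let $\delta\to0$. ∎

**Remark 3.** Concave envelopes and martingales of the form (4) are familiar from repeated games with incomplete information [16]. The passage to conjugate functions resembles the dual game of [17], and time-dependent payoffs are treated in [18]. The quadratic term in (13) is the usual smoothing device of convex analysis. In those games the martingale is a posterior probability. Here it is the tilting parameter $s$.

## VII. Proof of the additivity: Theorem 2

**Lemma 1.** *For continuous functions $f_1,\dots,f_m$ on $[0,1]$,*
$$
\operatorname{cav}\ \max_j\Big(f_j+\sum_{i\ne j}\hat f_i\Big)=\sum_i\hat f_i .\tag{16}
$$

*Proof.* The right side is a concave majorant of the maximum, which gives one inequality.

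For the other, let $A$ be an affine majorant of the maximum. Let $s$ be the smallest maximizer of $\sum_i\hat f_i-A$. We claim that $f_j(s)=\hat f_j(s)$ for some $j$. This is clear if $s\in\{0,1\}$. If $s$ is interior and the claim fails, then every $\hat f_i$ is affine near $s$. The function $\sum_i\hat f_i-A$ is then affine near an interior maximum, and hence constant there. This contradicts the choice of $s$.

For such a $j$,
$$
\sum_i\hat f_i(s)=f_j(s)+\sum_{i\ne j}\hat f_i(s)\le A(s).
$$
Since $s$ maximizes the difference, $\sum_i\hat f_i\le A$ everywhere. ∎

In the design tree of Theorem 2, an edge consists of an available channel and an input for it. The function $G_v$ depends only on the forest $S$ of unused channels, and (7) becomes
$$
G_S=\operatorname{cav}\max_{i\text{ root of }S}\big(c_i+G_{S\setminus i}\big).
$$
We prove $G_S=\sum_{i\text{ root of }S}H_i$ by induction on $|S|$. Put $f_i=c_i+\sum_{j\text{ child of }i}H_j$, so that $\hat f_i=H_i$. The roots of $S\setminus i$ are the children of $i$ and the other roots of $S$. By the induction hypothesis,
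$$
c_i+G_{S\setminus i}=f_i+\sum_{j\ne i,\ j\text{ root of }S}\hat f_j .
$$
Lemma 1 completes the induction, and Theorem 1 gives Theorem 2. ∎

**Remark 4.** For finite input alphabets, the proof gives an explicit rule. Add the observed values of $\ell$ to $z$ as they arrive, and repeat the following steps.

1. Find the smallest maximizer $s$ of $\sum_{i\text{ available}}H_i(s)-sz$.
2. Choose an available channel with $H_i(s)=f_i(s)$. One exists by the proof of Lemma 1.
3. Use it with an input attaining $c_i(s)$.

At the end, accept the alternative if $z>0$. An output that is impossible under one hypothesis settles the question at once. The induction in the direct part shows that this rule attains the first inequality in (6).

The rule uses a separately computed function for each available channel. In this respect it resembles the index policies of Gittins [19].

## VIII. Proof of the Chernoff and Hoeffding bounds: (9) and (10)

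**From curves to exponents.** Suppose that a class has curves $G_n$ with $G_n/n\to g$ uniformly. By (6),
$$
\lim_{n\to\infty}\frac{-1}n\log R(n\theta)=\max_s\big(g(s)-s\theta\big).\tag{17}
$$
Taking $\theta=0$ gives $C=\max g$.

Let $r>g(1)$ and $b=b(r|g)$. The supremum in (5) is attained, so the right side of (17) equals $b$ at $\theta=r-b$. Hence there are methods with $\alpha_n\le e^{-nb+o(n)}$ and $\beta_n\le e^{-nr+o(n)}$.

Conversely, suppose that the exponents $b'>b$ and $r$ are achieved, with $b'$ finite. At $\theta=r-b'$, the left side of (17) is at least $b'$. The right side equals
$$
b'+\max_s\big(g(s)-sr-(1-s)b'\big).
$$
The expression being maximized is at most $-(1-s)(b'-b)<0$ for $s<1$, and it equals $g(1)-r<0$ at $s=1$. This is a contradiction. Thus $B_e(r)=b(r|g)$.

In all four cases $g(1)=r_0$, so it remains to identify the limit of $G_n/n$. Cases 1 and 3 follow from Theorems 1 and 2.

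**Predetermined orders.** The class in case 2 has the curve $\max[c_{j_1},\dots,c_{j_n}]$, where the maximum is over all arrangements of the types. Fix an arrangement and a martingale in (4). Among the positions of type $j$, choose a position $t_j$ that maximizes $\mathrm Ec_j(S_t)$. Then
$$
\mathrm E\sum_tc_{j_t}(S_t)\le\sum_jn_j\,\mathrm Ec_j(S_{t_j}).
$$
Listed in increasing order of $t_j$, the variables $S_{t_j}$ form a martingale. The right side is therefore at most $[n_{\pi(1)}c_{\pi(1)},\dots,n_{\pi(K)}c_{\pi(K)}](s)$ for the corresponding permutation $\pi$.

Conversely, this value is reached by using the types in consecutive blocks, with a martingale that is constant on each block. Dividing by $n$ gives $g_{\rm fix}$ in the limit.

For $K\le2$, Lemma 1 shows that $\operatorname{cav}g_{\rm fix}=g_{\rm ad}$. The exponents in cases 2 and 3 then agree.

**Evenly mixed orders.** In case 4 we show that $G_n/n\to\hat g_{\rm na}$. Martingales that are constant in time give the lower bound.

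For the upper bound, fix $\eta>0$. By uniform continuity, there is an $A$ such that $|c_j(s)-c_j(t)|\le\eta+A(s-t)^2$ for all $j,s,t$. Divide the positions into $m$ consecutive blocks of length at most $\lceil n/m\rceil$. Let $\tau(t)$ be the first position of the block containing $t$. The martingale increments are orthogonal and have total variance at most $1/4$, so
$$
\sum_t\mathrm E(S_t-S_{\tau(t)})^2\le\lceil n/m\rceil/4 .
$$
Replacing $S_t$ by $S_{\tau(t)}$ in (4) thus changes the sum by at most $n\eta+A\lceil n/m\rceil/4$.

After this replacement, a block of length $h$ beginning at $\tau$ contributes
$$
h\,\mathrm Eg_{\rm na}(S_\tau)+o(n)\le h\,\hat g_{\rm na}(s)+o(n),
$$
uniformly in the martingale. We divide by $n$ and let $n\to\infty$, then $m\to\infty$, and then $\eta\to0$. Together with Section IV, this proves Theorem 3. ∎

**Proof of Corollary 1.** A weighted sum of affine majorants of the $c_j$ majorizes $g_{\rm ad}$. Conversely, by Fenchel's duality theorem [20, Theorem 31.1], an affine majorant of a sum of continuous concave functions on $[0,1]$ is a sum of affine majorants of the terms. The second expression in (5) now gives (10). ∎

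## IX. Proof of the bounds on the number of rounds: Theorem 4

We describe $k$-round methods by a design tree. The first edge of a round specifies the set $B$ of channels and all their inputs. The rest of the round is a path without branching. Along this path all functions are concave, so the envelopes in (7) have no effect.

Write $c_B=\sum_{i\in B}c_i$. For a set $S$ of unused channels and $k$ remaining rounds, (7) becomes
$$
G^k_S=\operatorname{cav}\max_{\emptyset\ne B\subseteq S}\big(c_B+G^{k-1}_{S\setminus B}\big),\tag{18}
$$
with $G^k_\emptyset=0$, and $G^0_S=-\infty$ for $S\ne\emptyset$.

**Part 1.** Induction in (18) gives $G^k_S\le\sum_{i\in S}\hat c_i$. Suppose that $S$ consists of $k$ types, and let $B$ range over the sets consisting of one whole type. Induction on $k$ and Lemma 1, applied to $f_j=n_jc_j$, give the opposite inequality.

**Part 2.** Let $\Gamma=\{1/(k+1),\dots,k/(k+1)\}$, and let $I$ be its convex hull. Let $h_i$ be the least concave function on $I$ that majorizes $c_i$ on $\Gamma$. Call $u\in\Gamma$ *active* for $S$ if $h_i(u)=c_i(u)$ for some $i\in S$. For nonempty $S$, both endpoints of $I$ and all corners of $\sum_{i\in S}h_i$ are active.

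We claim that if $S$ has at most $m$ active points, then
$$
G^m_S\ge\sum_{i\in S}h_i\quad\text{on }I.\tag{19}
$$
If $m=0$, then $S$ is empty and there is nothing to prove. Otherwise, let $u$ be active and take $B=\{i\in S\mid h_i(u)=c_i(u)\}$. The set $S\setminus B$ has at most $m-1$ active points. By (18) and induction, (19) holds at $u$. Since $G^m_S$ is concave, (19) holds on all of $I$.

For $s\in(0,1)$, put $\bar s=(1+(k-1)s)/(k+1)\in I$. Each neighbor $u\in\Gamma$ of $\bar s$ satisfies
$$
u\ge\frac{k-1}{k+1}\,s,\qquad1-u\ge\frac{k-1}{k+1}\,(1-s).
$$
By (3), $h_i(\bar s)\ge\frac{k-1}{k+1}c_i(s)$. The left side is concave in $s$, so $c_i$ may be replaced by $\hat c_i$. Summing over $i$, and using (19) with $m=k$ and the direct part of Theorem 1, proves Part 2.

**Part 3.** Taking an envelope does not change a maximum. Hence induction in (18) gives
$$
\max G^k_S\le\max_{s_1,\dots,s_k}\ \sum_{i\in S}\max_{1\le l\le k}c_i(s_l).\tag{20}
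$$
Let $K>k$. For $1\le j\le K$, put
$$
q_j=\frac14+\frac j{4K},\qquad u_j=\max\{T_{q_j},T_{1-q_j}\}.
$$
By (11), there are channels with two inputs and two outputs whose curves are within $\log2$ of $Nu_j$. We use them in equal proportions. Since $\hat u_j(1/2)=1$, we have $\max g_{\rm ad}\ge N-\log2$.

On the other hand, with $d(s)=\min\{s,1-s\}$,
$$
u_j(s)=T_{q_j}(d(s))\le1-|d(s)-q_j|.
$$
Each $d(s_l)$ is at distance less than $1/(8K)$ from at most one $q_j$. So at least $K-k$ types satisfy $\max_lu_j(s_l)\le1-1/(8K)$. By (20) and the converse part of Theorem 1, the $k$-round Chernoff exponent is at most
$$
N\Big(1-\frac{K-k}{8K^2}\Big)+\log2 .
$$
Taking $K=k+1$ or $K=2k$, with $N$ large, proves Part 3. ∎

## X. Concluding remarks and future study

We have determined the Chernoff and Hoeffding bounds for finitely many types of channels with bounded curves, each channel being used once. Adaptivity is useless in the identical case because a single curve acts only through its concave envelope. Once different curves are added, the stage at which the envelopes are taken matters, and the order of use determines that stage.

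Several problems remain. The largest ratio between the Chernoff exponents of adaptive ordering and of the best predetermined order lies between $33/32$ and $3/2$ by Section IV, and we do not know its value. For precedence relations that are not forests, Theorem 1 still applies, but we have no closed form like (8). Finally, our trees do not let the available experiments depend on earlier outputs. Channels with memory, and protocols that return to a quantum system after a weak measurement, are therefore not covered.
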